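# SHARP LOWER BOUNDS FOR SQP WITH VARIABLE MATRICES FOR THE SYMMETRIC PARETO EIGENVALUE COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far the sequential quadratic programming (SQP) algorithm of Zhu, Lei and Xie for the symmetric Pareto Eigenvalue Complementarity Problem (EiCP) can be improved by varying the matrix of its subproblem. Let $B=I$ and $0\preceq A\preceq I$, let the initial point be feasible, and fix the penalty parameter $\sigma\ge1$. With the exact step size, the worst-case number of iterations needed to reach a residual $\epsilon$ is $\Theta(\sigma\epsilon^{-2})$. This holds both for the identity matrix and for the best sequence of positive definite matrices chosen with full knowledge of the problem. With an Armijo constant $\beta\in[0,1/2]$, the best possible count is $\Theta(\sqrt\sigma\,\epsilon^{-1}+\beta\sigma\epsilon^{-2})$. The lower bounds come from matrices of order $O(1/\epsilon)$ and condition number at most 3 whose Rayleigh quotient has a valley of length $\Omega(1/\epsilon)$ in the nonnegative cone. An explicit family of order only $O(\log^2(1/\epsilon))$ gives the same lower bounds up to powers of $\log(1/\epsilon)$.

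**Key words:** *Pareto eigenvalue complementarity problem, sequential quadratic programming, iteration complexity, lower bound*

**Mathematics Subject Classification:** *65F15, 90C33, 90C55, 90C60*

## 1 Introduction

Given $A,B\in\mathbb R^{n\times n}$ with $B$ positive definite, the Pareto Eigenvalue Complementarity Problem (**EiCP**) asks for a scalar $\lambda$ and a vector $x\ne0$ with

$$x\ge0,\qquad (A-\lambda B)x\ge0,\qquad x^T(A-\lambda B)x=0. \tag{1.1}$$

It is the eigenvalue problem of systems with unilateral constraints [15]. When $A$ and $B$ are symmetric, its solutions are the stationary points of the Rayleigh quotient on the nonnegative cone [14]. This has led to spectral projected gradient [10], block active set [1], partial linearization [6] and DC programming [13] algorithms.

Zhu, Lei and Xie [17] apply sequential quadratic programming (SQP) to

$$\min\ \tfrac12x^TAx\quad\text{s.t.}\quad \tfrac12x^TBx=1,\quad x\ge0. \tag{1.2}$$

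All their subproblems use one positive definite matrix $M$, and their step size exactly minimizes a penalty function with parameter $\sigma$. They prove that accumulation points are stationary if $\sigma$ exceeds the absolute values of the equality multipliers and the spectral radius of $B^{-1}A$. They also observe that a large $\sigma$ tends to harm the algorithm, and they propose a sequence of matrices $M_k$ as the next improvement. We ask how much any such sequence can gain.

The usual lower bounds do not answer this question. The slow examples of Cartis, Gould and Toint [3] are smooth functions fitted to the iterates of a given method. Carmon, Duchi, Hinder and Sidford [2] prove oracle bounds for general smooth functions. Hamaguchi, Marumo and Takeda [8] recently showed that deterministic first-order methods need $\Omega(\epsilon^{-2})$ oracle calls even for a quadratic function on a polytope. Oracle bounds rely on hidden data. In (1.2) with $B=I$, however, $n$ matrix-vector products reveal the whole problem, and $M_k$ may be built from all of $A$.

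The closest earlier idea is due to Jarre [9]. He showed that piecewise linear descent paths for Nesterov's quartic Chebyshev–Rosenbrock function need exponentially many segments. Related bounds on the lengths of gradient curves are given in [7]. We follow Jarre in arguing from the shape of a sublevel set. The difficulty is to produce a long valley with only a bounded quadratic form, a sphere and sign constraints. Without the sign constraints there is none, since every unit vector is joined to an eigenvector by a descending arc of length at most $\pi/2$.

Throughout, $B=I$, $0\preceq A\preceq I$, the initial point is feasible for (1.2), and $\sigma\ge1$ is fixed. We count iterations until the residual (2.2) is at most a small $\epsilon$, in the worst case over $n$, $A$ and the initial point. Our results are the following.

1. With the exact step size, every choice of the matrices $M_k$ needs $\Omega(\sigma\epsilon^{-2})$ iterations, and $M_k=I$ attains this order.
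2. With an Armijo constant $\beta\in[0,1/2]$, the best choice needs $\Theta(\sqrt\sigma\,\epsilon^{-1}+\beta\sigma\epsilon^{-2})$ iterations.
3. Up to powers of $\log(1/\epsilon)$, both lower bounds already hold for $n=O(\log^2(1/\epsilon))$.

Section 2 states the algorithm and reduces its complexity to a path length. Section 3 builds a matrix with a long valley from a configuration that we call a chain, and Section 4 constructs two chains. The iteration bounds are proved in Section 5, and Section 6 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf 1$ is a vector of ones. Minima of vectors and the positive part $x_+$ are taken componentwise. We write $g(t)=t|t|$.

## 2 The SQP Method with Variable Matrices

### 2.1 The algorithm

Define

$$R(x)=\frac{x^TAx}{x^Tx},\qquad h(x)=\tfrac12\|x\|^2-1,\qquad P_\sigma(x)=\tfrac12x^TAx+\sigma|h(x)|. \tag{2.1}$$

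For nonzero $x\ge0$, the residual

$$\operatorname{res}(x)=\frac{\|\min\{x,\ Ax-R(x)x\}\|}{\|x\|} \tag{2.2}$$

vanishes exactly at the Pareto eigenvectors. The subproblem at $x_k$ is

$$\min_d\ \tfrac12d^TM_kd+(Ax_k)^Td\quad\text{s.t.}\quad x_k^Td+h(x_k)=0,\quad x_k+d\ge0. \tag{2.3}$$

It is strictly convex, and a positive multiple of $x_k$ can serve as $x_k+d$. Hence it has a unique solution $d_k$. We stop on the residual, because at a feasible point $\|d_k\|$ can be made small merely by enlarging $M_k$.

**VSQP: SQP Algorithm with Variable Matrices**

1. **Initialization.** Choose $\sigma\ge1$, $\beta\in[0,1/2]$, $\epsilon\in(0,1)$ and $x_0\ge0$ with $h(x_0)=0$. Set $k=0$.

2. **Iteration.**

   Step 1. Stop if $\operatorname{res}(x_k)\le\epsilon$.

   Step 2. Choose any symmetric positive definite $M_k$, solve (2.3), and put $D_k=x_k^TAd_k-\sigma|h(x_k)|$.

   Step 3. Choose any $\alpha_k\in[0,1]$ with
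   $$P_\sigma(x_k+\alpha_kd_k)\le P_\sigma(x_k)+\beta\alpha_kD_k. \tag{2.4}$$

   Step 4. Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$, and go to Step 1.

The matrices $M_k$ need not be bounded, and they may depend on $A$ and on all solutions of (1.1).

### 2.2 The size of the steps

**Lemma 2.1.** *Every run of VSQP has the following properties.*

1. *The exact step size, which minimizes $P_\sigma(x_k+\alpha d_k)$ over $[0,1]$, satisfies (2.4) with $\beta=1/2$.*
2. *Every point $x$ of the polygon $x_0x_1x_2\cdots$ satisfies $x\ge0$, $0\le h(x)\le1/\sigma$ and $R(x)\le R(x_0)$.*
3. *$\|x_{k+1}-x_k\|^2\le2/\sigma$ for all $k$, and $\beta\sigma\sum_k\|x_{k+1}-x_k\|^2\le2$.*

*Proof.* For $\alpha\in[0,1]$, the constraints of (2.3) give $x_k+\alpha d_k\ge0$ and

$$h(x_k+\alpha d_k)=(1-\alpha)h(x_k)+\tfrac12\alpha^2\|d_k\|^2. \tag{2.5}$$

By induction this is nonnegative. Therefore

$$P_\sigma(x_k+\alpha d_k)=P_\sigma(x_k)+\alpha D_k+\tfrac12\alpha^2d_k^T(A+\sigma I)d_k, \tag{2.6}$$

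and (2.4) is equivalent to

$$\tfrac12\alpha_k^2d_k^T(A+\sigma I)d_k\le-(1-\beta)\alpha_kD_k. \tag{2.7}$$

The minimizer of (2.6) on $[0,1]$ satisfies (2.7) with $\beta=1/2$, which proves assertion 1.

By (2.4) and (2.7), step $k$ lowers $P_\sigma$ by at least $\frac12\beta\sigma\|x_{k+1}-x_k\|^2$. Since (2.6) is convex in $\alpha$, every point of the polygon satisfies

$$0\le R(x)+\sigma h(x)\le P_\sigma(x)\le P_\sigma(x_0)=R(x_0)\le1.$$

This proves assertion 2 and the bound on the sum. Finally, (2.5) gives $\|x_{k+1}-x_k\|^2\le2h(x_{k+1})\le 2/\sigma$. □

Thus the iteration of [17] is a case of VSQP with $\beta=1/2$.

Define the *descent length* $\ell_\epsilon(A,x_0)$ as the infimum of the lengths of paths in

$$\{x\ge0:\ \|x\|=1,\ R(x)\le R(x_0)\}$$

that lead from $x_0/\|x_0\|$ to a point with residual at most $\epsilon$.

**Theorem 2.2.** *If VSQP stops after $k$ iterations and $\ell=\ell_\epsilon(A,x_0)$, then*

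$$k\ge\max\{\ell\sqrt{\sigma/2},\ \beta\sigma\ell^2/2\}.$$

*Proof.* The polygon lies outside the unit ball, so radial projection onto the sphere does not lengthen it. By Lemma 2.1(2), $\ell\le\sum_{i<k}\|x_{i+1}-x_i\|$. Now apply Lemma 2.1(3), with the Cauchy–Schwarz inequality for the second bound. □

## 3 Long Valleys of the Rayleigh Quotient

We first build the valley for a piecewise quadratic function and then convert that function into a matrix. Let $\mathcal R(N,K)$ be the class of functions

$$F(a)=a^THa-\|(Ga)_+\|^2,\qquad \|H\|+\|G\|^2\le K, \tag{3.1}$$

where $H$ is symmetric and $G$ has at most $N$ rows. Such an $F$ is positively homogeneous of degree two, $|F(a)|\le K\|a\|^2$, and $\nabla F$ is $2K$-Lipschitz. When functions are added, their parameters $N$ and $K$ add.

Let $p_1,\dots,p_L\in\mathbb R^q_+$ be unit vectors, with $L\ge3$, and put $p_0=p_{L+1}=0$. For each $j$, suppose that the supports of $p_{j-1},p_j,p_{j+1}$ and a given index set $Z_j$ are pairwise disjoint. Relative to $j$, each $a\ge0$ has the orthogonal decomposition

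$$a=c+b+e,\qquad c=up_{j-1}+wp_j+vp_{j+1}. \tag{3.2}$$

Here $(u,w,v)=(p_{j-1}^Ta,\ p_j^Ta,\ p_{j+1}^Ta)$, the vector $e$ is the restriction of $a$ to $Z_j$, and $b$ is the remainder. Note that $c+sb\ge0$ for $s\in[0,1]$.

**Definition 3.1.** Let $q\le N$ and $K\ge1$. These data, together with functions $\Psi,\Phi,\Lambda$ such that $\Psi,\ \Phi,\ -\Lambda/L\in\mathcal R(N,K)$, form a *chain of type $(L,N,K)$* if the following hold for every $j$ and every $a\ge0$.

- **(C1)** If $|i-j|\ge2$, then $p_i$ has an entry at least $1/K$ outside the supports of $p_{j-1},p_j,p_{j+1}$.
- **(C2)** $\Psi\ge0$ on $\mathbb R^q$ and $\Psi(c)=0$. If $\|b\|\le\|c\|/K$, then $b^T\nabla\Psi(c+b)\ge\|b\|^2$.
- **(C3)** $\Phi$ is a quadratic form with nonnegative coefficients, $\Phi(c)=uv$, and $b^T\nabla\Phi(c+b)\ge0$. Moreover, $\partial_l\Phi(p_j)\ge1/K$ for $l\in Z_j$.
- **(C4)** $\Lambda(c+b)=\Lambda(c)+\Lambda(b)$, and
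$$\Lambda(c)=4\big[(j-1)u^2+jw^2+(j+1)v^2\big]+u^2+g(w-u)+g(v-w)-v^2. \tag{3.3}$$

Let $\Gamma$ be the union of the quarter circles joining consecutive vectors $p_j$. Let $\Gamma_j$ consist of the halves of these arcs adjacent to $p_j$. The curve $\Gamma$ will be the floor of the valley, $\Psi$ and $\Phi$ will be its walls, and $\Lambda$ will give its slope. The last four terms of (3.3) keep the slope from vanishing at the corners. Set

$$\theta=\frac1{100K^2},\qquad \delta=\frac{\theta^2}{32K},\qquad \gamma=\frac\delta L,\qquad V=\Psi+\Phi-\gamma\Lambda\in\mathcal R(3N,3K).$$

Suppose that $a\ge0$ is within $2\theta$ of $\Gamma_j$. Then

$$\|b+e\|\le2\theta,\qquad \tfrac23\le w\le\|c\|\le2,\qquad 0\le u,v\le2w. \tag{3.4}$$

In particular, the inequality in (C2) applies. Also $\nabla\Psi(c)=0$, $\nabla\Phi(c)\ge w\nabla\Phi(p_j)$, and $\nabla V$ is $6K$-Lipschitz. Hence, on the segment from $c+b$ to $a$,

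$$\partial_lV\ge\frac2{3K}-4K\delta-12K\theta\ge\frac1{2K}\qquad(l\in Z_j). \tag{3.5}$$

**Lemma 3.2.** *Let $a\ge0$ be a unit vector with $V(a)\le0$. If $\operatorname{dist}(a,\Gamma)\le\theta$, then $\operatorname{dist}(a,\Gamma)\le\theta/2$.*

*Proof.* Decompose $a$ relative to a nearest $\Gamma_j$. Integrating (C2) and (C3) along $c+sb$ gives $\Psi(c+b)\ge\frac12\|b\|^2$ and $\Phi(c+b)\ge uv$. By (3.5),

$$0\ge V(a)\ge\tfrac12\|b\|^2+uv+\frac{\|e\|}{2K}-K\delta.$$

Since $\|e\|\le1/K$, it follows that $\|b\|^2+\|e\|^2+\min\{u,v\}^2\le2K\delta=\theta^2/16$. Replace the smaller of $u,v$ by zero in $c$. The resulting vector is within $\theta/4$ of $a$. Its normalization lies on $\Gamma$ and is within $\theta/2$ of $a$. □

**Lemma 3.3.** *Let $a\ge0$ be within $2\theta$ of $\Gamma_j$, where $j<L$. If $t,\eta\ge0$ and*

$$(\nabla V(a)+ta)^T(\tilde a-a)\ge-\eta\|\tilde a-a\|\qquad\text{for all }\tilde a\ge0, \tag{3.6}$$

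*then $\eta\ge\gamma/(60K)$.*

*Proof.* We may assume $\eta<1/(2K)$. Write $z(a)=\nabla V(a)+ta$. Taking $\tilde a=a-e$ and using (3.5) gives $e=0$. By (C2)–(C4),

$$z(a)^Tb\ge\|b\|^2-2\gamma\Lambda(b)\ge\tfrac12\|b\|^2.$$

Taking $\tilde a=c$ now gives $\|b\|\le2\eta$.

Let $\tilde c$ be a nonnegative combination of $p_{j-1},p_j,p_{j+1}$ with $\|\tilde c-c\|\ge\eta$. Then

$$z(a)^T(\tilde c-c)\ge z(a)^T(\tilde c-a)\ge-3\eta\|\tilde c-c\|.$$

Since $b$ is orthogonal to $\tilde c-c$ and $\nabla V$ is $6K$-Lipschitz,

$$z(c)^T(\tilde c-c)\ge-\eta'\|\tilde c-c\|,\qquad \eta'=15K\eta. \tag{3.7}$$

Put $t'=t-8j\gamma$. Differentiating $V(c)=uv-\gamma\Lambda(c)$ gives the components of $z(c)$ along $p_{j-1}$ (if $j>1$), $p_j$ and $p_{j+1}$:

$$\begin{aligned}
z_u&=v+t'u+\gamma(6u+2|w-u|),\\
z_w&=t'w-2\gamma(|w-u|-|w-v|),\\
z_v&=u+t'v-\gamma(6v+2|w-v|).
\end{aligned}$$

The choices $\tilde c=c\pm p_j/2$ in (3.7) give $|z_w|\le\eta'$. By (3.4), both $|w-u|$ and $|w-v|$ lie in $[0,w]$, so $|t'|\le2\gamma+\eta'/w$. Using $6u+2|w-u|\ge4u+2w$, and the same inequality for $v$, we obtain

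$$z_u\ge\gamma-2\eta',\qquad z_v\le u-\gamma+2\eta'.$$

There are two cases.

(i) If $u>\eta$, the choice $\tilde c=c-up_{j-1}$ gives $z_u\le\eta'$. Hence $\gamma\le3\eta'$.

(ii) If $u\le\eta$, the choice $\tilde c=c+p_{j+1}$ gives $z_v\ge-\eta'$. Hence $\gamma\le4\eta'$.

In both cases $\gamma\le60K\eta$. □

We now pass from $V$ to a matrix.

**Theorem 3.4.** *A chain of type $(L,N,K)$ yields a symmetric matrix $A$ of order at most $6N$, with $\frac14I\preceq A\preceq\frac34I$, and a feasible point $x_0$ such that*

$$\ell_\epsilon(A,x_0)\ge\frac{L-2}{16K}\qquad\text{whenever}\quad 0<\epsilon\le\frac{1}{10^{12}K^7L}.$$

*Proof.* Write $V$ in the form (3.1), put $\kappa=1/(6K)$, and define

$$W=\begin{pmatrix}(I-\kappa H)^{1/2}\\-(I-\kappa H)^{1/2}\\ \sqrt\kappa\,G\end{pmatrix},\qquad
\mathcal W=\begin{pmatrix}0&W^T\\W&0\end{pmatrix},\qquad A=\tfrac12I-\tfrac18\mathcal W.$$

The order of $A$ is at most $3q+3N$, and $\|W\|\le2$ gives the bounds on its spectrum. By construction and differentiation,

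$$\|(Wa)_+\|^2=\|a\|^2-\kappa V(a),\qquad \mathcal G(a):=W^T(Wa)_+=a-\tfrac\kappa2\nabla V(a). \tag{3.8}$$

The map $\mathcal G$ is 4-Lipschitz. Take

$$x_0=\big(p_1,\ (Wp_1)_+/\|(Wp_1)_+\|\big).$$

Since $V(p_1)=-4\gamma$, we have $\|(Wp_1)_+\|\ge1$. Hence $x_0$ is feasible and $R(x_0)\le3/8$.

*The sublevel set.* Let $x=(a,y)\ge0$ be a unit vector with $R(x)\le3/8$. Then $\mu:=2y^TWa$ lies in $[1,2]$, which forces $\|a\|\ge1/4$. Moreover,

$$0\ge\|a\|^2+\|y\|^2-2y^T(Wa)_+=\kappa V(a)+\|y-(Wa)_+\|^2.$$

So $\hat a=a/\|a\|$ satisfies $V(\hat a)\le0$.

Consider any path in the definition of $\ell_\epsilon(A,x_0)$. Its image under $x\mapsto\hat a$ starts at $p_1$. By Lemma 3.2 and continuity, the image stays within $\theta/2$ of $\Gamma$.

*The end of the path.* At the endpoint, $Ax-R(x)x=\frac18(\mu x-\mathcal Wx)$ and $\operatorname{res}(x)\le\epsilon$. Comparing components gives

$$\|\mu x-(\mathcal Wx)_+\|=\|\min\{\mu x,\ \mu x-\mathcal Wx\}\|\le8\epsilon.$$

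Thus $\|\mu a-(W^Ty)_+\|\le8\epsilon$ and $\|\mu y-(Wa)_+\|\le8\epsilon$. Eliminating $y$ gives $\|\mu^2a-\mathcal G(a)_+\|\le32\epsilon$. Therefore $a'=\mu^{-2}\mathcal G(\hat a)_+$ satisfies

$$\|a'-\hat a\|\le128\epsilon\le\theta.$$

The vector $\mu^2a'-\mathcal G(\hat a)$ is nonnegative and orthogonal to $a'$. Hence

$$(\mu^2a'-\mathcal G(a'))^T(\tilde a-a')\ge-512\epsilon\|\tilde a-a'\|\qquad(\tilde a\ge0).$$

By (3.8), this is (3.6) at $a'$, with $t=2(\mu^2-1)/\kappa\ge0$ and $\eta=6144K\epsilon$. The assumption on $\epsilon$ gives $\eta<\gamma/(60K)$. By Lemma 3.3, the image of the path must end within $\theta/2$ of $\Gamma_L$.

*The length.* Every point of $\Gamma_i$ is at least $p_i/\sqrt2$ componentwise. By (C1), the $\theta$-neighborhoods of $\Gamma_i$ and $\Gamma_j$ are at least $1/(2K)$ apart when $|i-j|\ge2$.

If the image has finite length $\ell$, cut it into $\lfloor2K\ell\rfloor+1$ pieces shorter than $1/(2K)$. The index of the neighborhood changes by at most one across each piece, so $L-1\le2K\ell+1$. Finally, $x\mapsto\hat a$ is 8-Lipschitz where $\|a\|\ge1/4$, and the bound follows. □

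## 4 Two Families of Symmetric Pareto EiCPs

### 4.1 A chain in low dimension

The first chain is a binary counter. Forbidden combinations of coordinates are penalized by products, as in the quadratic program of Motzkin and Straus [12].

**Lemma 4.1.** *For every $m\ge2$ there is an explicit chain of type $(2^m-1,\ 8m^2,\ 24m^{3/2})$.*

*Proof.* Let $L=2^m-1$. Write $j[0],\dots,j[m-1]$ for the binary digits of $j$, and $\nu(j)$ for the position of its lowest nonzero digit. Passing from $j-1$ to $j$ flips exactly the digits $0,\dots,\nu(j)$. For $1\le j\le L$, define the set of *labels*

$$S_j=\{(j\bmod4,\ \nu(j),\ i,\ j[i]):\ 0\le i<m\},$$

and put $S_0=S_{L+1}=\emptyset$. We call the first entry of a label its *phase* and the third its *position*.

The coordinates of $\mathbb R^q$ are the labels that occur, so $q\le8m^2$. Let $p_j=m^{-1/2}\mathbf 1_{S_j}$, and let $Z_j$ be the complement of $S_{j-1}\cup S_j\cup S_{j+1}$. The sets $S_j$ are distinct, have equal size, and each has a single phase. This gives (C1).

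Call two labels *compatible* if both lie in $S_k\cup S_{k+1}$ for some $k$. We claim that a label $\xi=(\phi,\nu,i,\chi)$ compatible with all of $S_j$ is not in $Z_j$.

For such a label, $\phi\equiv j+s\pmod 4$ with a unique $s\in\{-1,0,1\}$. For each position $l$ there is an integer $k_l$ with

$$\nu(k_l)=\nu(j),\qquad k_l[l]=j[l],\qquad \xi\in S_{k_l+s}.$$

(i) If $s=0$, the choice $l=i$ gives $\xi\in S_j$.

(ii) If $s=1$, every $k_l$ has digit 1 below position $\nu$ and digit 0 at $\nu$. Taking $l=0,\dots,\nu$ shows the same for $j$. Thus $j<L$ and $\nu(j+1)=\nu$. Adding one flips the same digits of $j$ and $k_i$, so $(j+1)[i]=\chi$ and $\xi\in S_{j+1}$.

(iii) If $s=-1$, subtracting one flips the same digits of $j$ and $k_l$. Hence $(j-1)[l]=(k_l-1)[l]$ for every $l$. Taking $l=0,\dots,\nu$ gives $j>1$ and $\nu(j-1)=\nu$. Taking $l=i$ then gives $\xi\in S_{j-1}$.

This proves the claim.

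Let $a_\phi$ be the part of $a$ with phase $\phi$, and put $f_\phi=m^{-1/2}\mathbf 1^Ta_\phi$. Let $f_{\phi,i}$ be the sum of the entries of $a_\phi$ with position $i$. Give the label $(\phi,\nu,i,\chi)$ the weight $2^i\chi$, and let $\omega_\phi$ be the vector of weights in phase $\phi$. Define

$$H_\phi=\omega_\phi\mathbf 1^T+\mathbf 1\omega_\phi^T-m\operatorname{diag}(\omega_\phi),$$

$$\Psi(a)=\sum_{\phi,i}\big(f_{\phi,i}-m^{-1/2}f_\phi\big)^2,\qquad
\Phi(a)=\frac1m\sum_{\{\xi,\xi'\}\text{ incompatible}}a_\xi a_{\xi'},$$

$$\Lambda(a)=\sum_{\phi\bmod4}\big[4a_\phi^TH_\phi a_\phi+g(f_{\phi+1}-f_\phi)\big].$$

In (3.2), $b$ is supported on $S_{j-1}\cup S_j\cup S_{j+1}$ and sums to zero on each of these sets. Hence $\Psi(c+b)=\|b\|^2$, which gives (C2).

The incompatible pairs in this union are exactly those between $S_{j-1}$ and $S_{j+1}$, whose phases differ by two. Hence $\Phi(c+b)=uv$. The claim gives $\partial_\xi\Phi(p_j)\ge m^{-3/2}$ for $\xi\in Z_j$, so (C3) holds.

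The weights on $S_k$ sum to $k$. Thus every row of the principal submatrix of $H_{k\bmod 4}$ on $S_k$ sums to $k$, and $p_k$ is an eigenvector of that submatrix with eigenvalue $k$. At $c+b$ the four phase sums are $u,w,v,0$ in cyclic order, and at $b$ they all vanish. This proves (C4).

It remains to bound the norms. There are at most $2m$ labels with a given phase and position. So the matrices of $\Psi$ and $\Phi$ have norms at most $2m$ and $4m$, and

$$\sum_\phi(f_{\phi+1}-f_\phi)^2\le8m\|a\|^2.$$

Also $\|\omega_\phi\|\le\sqrt m\,L$, which gives $\|H_\phi\|\le4m^{3/2}L$. Since $-g(t)=t^2-2t_+^2$, we have $-\Lambda/L\in\mathcal R(4,\ 16m^{3/2}+24m/L)$. All these constants are at most $24m^{3/2}$. □

### 4.2 A chain with an absolute constant

A sharp bound requires $K$ to be independent of $L$. We use one coordinate for each $p_j$. Penalizing all distant pairs by products would give a matrix of norm proportional to $L$, so we control distant coordinates by a random piecewise quadratic function.

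We need three standard facts [16, Chapters 2 and 4].

- *Hoeffding's inequality.* Let $X$ be a sum of independent centered variables bounded in absolute value by numbers whose squares sum to at most 1. Then $\mathbb E\exp(c_0X^2)\le2$ for an absolute $c_0>0$.
- *Bernstein's inequality.* Let $X_1,\dots,X_{N_0}$ be independent and identically distributed, with $\mathbb E\exp(c_1|X_1|)\le2$. Their sum differs from its mean by more than $\tau N_0$ with probability at most $2\exp(-c_2N_0)$, where $c_2>0$ depends only on $c_1,\tau>0$.
- *Nets.* The unit sphere of a space of dimension at most $L$ has a subset of at most $9^L$ points on which every quadratic form attains at least half of its maximum absolute value on the sphere.

**Lemma 4.2.** *There are absolute constants $C_0,K_0$ such that a chain of type $(L,C_0L,K_0)$ exists for every $L\ge3$.*

*Proof.* Let $q=L$, let $p_j$ be the $j$th coordinate vector, and let $Z_j=\{l:2\le|l-j|\le5\}$. Entries with indices outside $1,\dots,L$ are zero. Then $b$ in (3.2) is the restriction of $a$ to $\{l:|l-j|\ge6\}$, so $b\ge0$. Set

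$$\Phi(a)=\sum_{2\le l-i\le5}a_ia_l,\qquad \Lambda(a)=4\sum_{l=1}^Ll\,a_l^2+\sum_{l=0}^Lg(a_{l+1}-a_l).$$

Conditions (C1), (C3) and (C4) hold by inspection, and $\Phi,\ -\Lambda/L\in\mathcal R(L+1,16)$. We must construct $\Psi$.

*A function of two variables.* Put

$$\psi(s,r)=(s+r)_+^2+(s-r)_+^2-2s_+^2.$$

It is nonnegative by convexity of $t_+^2$. It vanishes if $r=0$ or $s\le-|r|$, and it equals $2r^2$ if $s\ge|r|$. Moreover, $\psi(s,r)+2s^2$ is convex.

*A random linear map.* Let $\zeta=10^{-4}$. Take independent variables $\omega_{-1},\dots,\omega_{L+2}$, each equal to $1$, $-1$, $0$ with probabilities $\zeta/2$, $\zeta/2$, $1-\zeta$. With $\bar a_l=\sum_{|i-l|\le2}a_i$, define

$$Ta=(s(a),r(a)),\qquad s(a)=2\sum_l(\zeta-\omega_l^2)\bar a_l,\qquad r(a)=\sum_l\omega_la_l.$$

Let $c$ be as in (3.2), and put $\Sigma=u+w+v\ge\|c\|$. If $r(c)\ne0$, then $\omega_l\ne0$ for some $l$ with $|l-j|\le1$, and $\bar c_l=\Sigma$. In that case $s(c)\le10\zeta\Sigma-2\Sigma\le-|r(c)|$. So for every outcome,

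$$\psi(Tc)=0,\qquad \nabla\psi(Tc)=0. \tag{4.1}$$

Let $E_j$ be the event that $\omega_l=0$ for all $|l-j|\le3$. It has probability at least $1-7\zeta$, and on it $Tc=(10\zeta\Sigma,0)$.

For any unit vector $b\in\mathbb R^L$ we have $\|\bar b\|\le5$. Hence $\mathbb E\,r(b)^2=\zeta$ and $\mathbb E\|Tb\|^2\le101\zeta$. Hoeffding's inequality gives $\mathbb E\exp(c_1\|Tb\|^2)\le2$ for an absolute $c_1>0$. If $b$ is supported on $\{l:|l-j|\ge6\}$, then $Tb$ is independent of $E_j$, and

$$\mathbb E\big[r(b)^21_{E_j}-\|Tb\|^21_{E_j^c}\big]\ge\zeta(1-714\zeta)\ge0.9\zeta.$$

*Sampling.* Take $N_0$ independent copies $T_k=(s_k,r_k)$. Let $I_j$ be the set of copies for which $E_j$ occurs. We claim that, for suitable absolute constants $C_1$ and $\vartheta>0$ and for $N_0=C_1L$, some outcome satisfies

$$\sum_k\|T_kb\|^2\le102\zeta N_0\|b\|^2, \tag{4.2}$$

$$\sum_{k\in I_j}r_k(b)^2-\sum_{k\notin I_j}\|T_kb\|^2\ge\tfrac34\zeta N_0\|b\|^2, \tag{4.3}$$

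$$\sum_{k\in J}\|T_kb\|^2\le\tfrac14\zeta N_0\|b\|^2\qquad\text{whenever }|J|\le\vartheta N_0. \tag{4.4}$$

Here (4.2) and (4.4) hold for all $b$, and (4.3) holds for all $j$ and all $b$ supported on $\{l:|l-j|\ge6\}$.

Fix a unit vector $b$. By Bernstein's inequality, the left side of (4.2) or (4.3) differs from its mean by more than $\zeta N_0/20$ with probability at most $2\exp(-c_2N_0)$. By Markov's inequality and a union bound over $J$, some sum in (4.4) exceeds $\zeta N_0/8$ with probability at most

$$(6/\vartheta)^{\vartheta N_0}\exp(-c_1\zeta N_0/8).$$

For a small absolute $\vartheta$, this is at most $\exp(-c_1\zeta N_0/16)$.

Apply these estimates to the points of nets in $\mathbb R^L$ and in the $L$ coordinate subspaces. There are at most $(L+2)9^L$ bad events, so for large $C_1$ some outcome avoids them all. Passing from the nets to the spheres at most doubles the deviations in (4.2), (4.3) and the sums in (4.4). This proves the claim.

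*The function $\Psi$.* For such an outcome, put

$$\Psi(a)=\frac1{\zeta N_0}\sum_k\psi(T_ka).$$

By (4.2) and the identity $t_+^2=t^2-(-t)_+^2$, we have $\Psi\in\mathcal R(3N_0,816)$. Also $\Psi\ge0$, and $\Psi(c)=0$ by (4.1).

Let $0<\|b\|\le\|c\|/K_0$ in (3.2), and put $J=\{k:\|T_kb\|>7\zeta\Sigma\}$. By (4.2), $|J|\le\vartheta N_0$ if the absolute constant $K_0\ge816$ is large enough. Write

$$X_k=(T_kb)^T\nabla\psi(T_k(c+b)).$$

By (4.1) and convexity of $\psi+2s^2$, every $k$ satisfies $X_k\ge-4\|T_kb\|^2$, and hence also $X_k\ge4r_k(b)^2-8\|T_kb\|^2$. For $k\in I_j\setminus J$, the point $T_k(c+b)$ lies in $\{s>|r|\}$, so $X_k=4r_k(b)^2$. Therefore

$$\sum_kX_k\ge4\sum_{k\in I_j}r_k(b)^2-4\sum_{k\notin I_j}\|T_kb\|^2-8\sum_{k\in J}\|T_kb\|^2\ge\zeta N_0\|b\|^2$$

by (4.3) and (4.4). This is (C2). □

**Theorem 4.3.** *There are absolute constants $c_*,C_*,\epsilon_0>0$ with the following property. For every $\epsilon\in(0,\epsilon_0]$, each of the two statements below holds for some symmetric matrix $A$ of order $n$ with $\frac14I\preceq A\preceq\frac34I$ and some feasible point $x_0$:*

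1. *$n\le C_*/\epsilon$ and $\ell_\epsilon(A,x_0)\ge c_*/\epsilon$;*
2. *$n\le48\log_2^2(1/\epsilon)$ and $\ell_\epsilon(A,x_0)\ge c_*\epsilon^{-1}\log^{-12}(1/\epsilon)$.*

*Proof.* For statement 1, apply Theorem 3.4 to Lemma 4.2 with $L=\lfloor10^{-12}K_0^{-7}\epsilon^{-1}\rfloor$.

For statement 2, apply it to Lemma 4.1 with the largest $m$ such that $10^{12}(24m^{3/2})^72^m\le1/\epsilon$. Then $m\le\log_2(1/\epsilon)$. By maximality, $2^m$ is at least a constant times $\epsilon^{-1}m^{-21/2}$. The length $(2^m-3)/(384m^{3/2})$ is therefore at least a constant times $\epsilon^{-1}m^{-12}$. □

## 5 Iteration Complexity of the SQP Algorithm

### 5.1 Lower bounds

Theorems 2.2 and 4.3 immediately give our main result.

**Theorem 5.1.** *Let $0<\epsilon\le\epsilon_0$, $\sigma\ge1$ and $\beta\in[0,1/2]$. On the instance of Theorem 4.3(1), every run of VSQP takes at least*

$$c'\left(\frac{\sqrt\sigma}{\epsilon}+\frac{\beta\sigma}{\epsilon^2}\right)$$

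*iterations, where $c'>0$ is absolute. On the instance of Theorem 4.3(2), the same bound holds with $\epsilon$ replaced by $\epsilon\log^{12}(1/\epsilon)$. Runs with the exact step size obey these bounds with $\beta=1/2$.*

The instances do not depend on $\sigma$, $\beta$ or the matrices $M_k$. The factor $\sigma$ comes from the curvature term in (2.6), which is also the source of the Maratos effect [11]. The valleys themselves obstruct methods that use no penalty function.

**Corollary 5.2.** *Take either instance of Theorem 4.3, and let $\ell=\ell_\epsilon(A,x_0)$ and $u_0=x_0/\|x_0\|$. Suppose that each $u_{i+1}$ is the normalization of a nonzero vector $u_i+s_i\ge0$, where $\nabla R(u_i)^Ts_i\le0$ and*

$$R(u_i)-R(u_{i+1})\ge\mu\|u_{i+1}-u_i\|^2$$

*for a fixed $\mu\ge0$. If $\operatorname{res}(u_k)\le\epsilon$, then $k\ge\max\{2\ell/\pi,\ 4\mu\ell^2/\pi^2\}$.*

*Proof.* Consider the quadratic $t\mapsto(u_i+ts_i)^T(A-R(u_i)I)(u_i+ts_i)$. It vanishes at $0$, has nonpositive derivative there, and is nonpositive at $1$. Hence it is nonpositive on $[0,1]$, and the arc from $u_i$ to $u_{i+1}$ lies in the sublevel set.

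Each arc has length at most $\frac\pi2\min\{1,\|u_{i+1}-u_i\|\}$. Also $\mu\sum_i\|u_{i+1}-u_i\|^2\le1$. Summation and the Cauchy–Schwarz inequality give the two bounds. □

By Theorem 4.3(2), neither VSQP nor any method of this kind has a worst-case iteration bound polynomial in $n$ and $\log(1/\epsilon)$.

### 5.2 Upper bounds

The first upper bound follows the usual sufficient decrease argument for SQP; compare [4] for equality constraints.

**Theorem 5.3.** *Let $0\preceq A\preceq I$ and $\sigma\ge1$. From any feasible $x_0$, VSQP with $M_k=I$ and the exact step size stops within $100\sigma\epsilon^{-2}$ iterations.*

*Proof.* Drop the index $k$ and write $h=h(x)$. By Lemma 2.1, $0\le h\le1$ and $\sqrt2\le\|x\|\le2$. The optimality conditions of (2.3) are

$$z=d+Ax-\lambda x,\qquad \min\{x+d,z\}=0,\qquad x^Td=-h.$$

Multiplying the first by $x+d$ gives

$$\lambda(2+h)=-h+\|d\|^2+x^TAx+x^TAd. \tag{5.1}$$

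Since $x^TAx+x^TAd\ge-\frac14\|d\|^2$, we obtain $\lambda\ge-1/3$. Consequently

$$D=-\|d\|^2-z^Tx-(\sigma+\lambda)h\le-\|d\|^2.$$

By (2.6), the step size $1/(2\sigma)$ lowers $P_\sigma$ by at least $\|d\|^2/(4\sigma)$. The exact step size does at least as well, so $\sum_k\|d_k\|^2\le4\sigma$.

Suppose that $\|d\|\le1$. From (5.1) and $h\le2\|d\|$,

$$(2+h)|\lambda-R(x)|=\big|(R(x)-1)h+\|d\|^2+x^TAd\big|\le5\|d\|.$$

Comparison with $\min\{x+d,z\}=0$ gives $\|\min\{x,Ax-R(x)x\}\|\le7\|d\|$, so $\operatorname{res}(x)\le5\|d\|$. Every iteration before termination therefore has $\|d_k\|>\epsilon/5$, and the bound follows. □

With $\sigma=1$, this theorem and Lemma 2.1 give $\ell_\epsilon(A,x_0)\le20/\epsilon$. So the valleys of Theorem 4.3(1) are as long as possible, up to a constant.

We next show that Theorem 5.1 is sharp for every $\beta$. The proof uses the perturbation in Ekeland's variational principle [5]. It establishes the existence of the matrices and gives no inexpensive rule for computing them.

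**Theorem 5.4.** *Let $0\preceq A\preceq I$, $\sigma\ge1$ and $\beta\in[0,1/2]$. For any feasible $x_0$ there are matrices $M_k$ for which VSQP accepts $\alpha_k=1$ at every iteration and stops within $1+12\sqrt\sigma\,\epsilon^{-1}+144\beta\sigma\epsilon^{-2}$ iterations.*

*Proof.* Put $\epsilon'=\epsilon/3$ and $t_k=\frac{\epsilon'}{8\sigma}\min\{k,1/\beta\}$, with $1/0=\infty$. Suppose that $x=x_k$ satisfies $h:=h(x)=t_k^2$, as it does for $k=0$. Write $t=t_{k+1}$ and

$$y_0=\frac{2+h}{2+2h}\,x,\qquad\text{so that}\quad h(y_0)=\frac{h^2}{4+4h}\le\frac h4.$$

Let $y$ minimize $R(y)+\epsilon'\|y-y_0\|$ over the compact set

$$\{y\ge0:\ x^Ty=2+h,\ h(y)\le t^2\},$$

which contains $y_0$. Then $d=y-x$ is feasible for (2.3), $h(y)=\frac12\|d\|^2$, and

$$R(x)-R(y)\ge\epsilon'\|y-y_0\|=\epsilon'\sqrt{2(h(y)-h(y_0))}. \tag{5.2}$$

*The step is accepted.* With $\bar\sigma=\sigma+R(y)\in[\sigma,2\sigma]$,

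$$P_\sigma(x)-P_\sigma(y)=(1+h)(R(x)-R(y))+\bar\sigma(h-h(y)).$$

Hence $P_\sigma(x)-P_\sigma(y)-4\beta\sigma h(y)\ge F(h(y))$, where

$$F(\eta)=\epsilon'\sqrt{2(\eta-h(y_0))}+\bar\sigma(h-\eta)-4\beta\sigma\eta.$$

The function $F$ is concave on $[h(y_0),t^2]$. At the endpoints,

$$F(h(y_0))\ge\tfrac34\sigma h-\tfrac12\sigma h\ge0,\qquad F(t^2)\ge\epsilon't-2\sigma(t^2-t_k^2)-4\beta\sigma t^2\ge0.$$

Therefore

$$P_\sigma(x)-P_\sigma(y)\ge4\beta\sigma h(y)\ge\beta\,d^T(A+\sigma I)d.$$

By (2.6), this implies (2.7) with $\alpha_k=1$.

*The step solves a subproblem.* If $d\ne0$, then $f=-(A+\sigma I)x$ satisfies $f^Td=-D_k>0$. The BFGS matrix

$$M_k=I-\frac{dd^T}{d^Td}+\frac{ff^T}{f^Td}$$

is positive definite, and $M_kd+Ax=-\sigma x$. Thus $d$ solves (2.3), and we take $x_{k+1}=y$. If $d=0$, then $y=x_k$. In either case $\|x\|,\|y\|\le2$ by Lemma 2.1.

*Termination.* There are two cases.

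(i) Suppose that $h(y)<t^2$, which includes the case $d=0$. Put $u=y/\|y\|$ and

$$r=\min\{u,Au-R(u)u\},\qquad p=-r+\frac{x^Tr}{x^Ty}\,y.$$

Then $p$ is a feasible direction at $y$ for the minimization above, and $\|p\|\le3\|r\|$. By minimality,

$$-3\epsilon'\|r\|\le\nabla R(y)^Tp=-\frac2{\|y\|}(Au-R(u)u)^Tr\le-\|r\|^2.$$

So $\operatorname{res}(y)=\|r\|\le\epsilon$, and the algorithm stops.

(ii) Suppose that $h(y)=t^2$. Then the construction continues, and (5.2) gives $R(x)-R(y)\ge\epsilon't$.

If case (ii) occurs $k$ times, then

$$1\ge\epsilon'\sum_{i=1}^kt_i\ge\frac{\epsilon'^2}{16\sigma}\min\{k^2,k/\beta\}.$$

Hence $k\le\max\{12\sqrt\sigma/\epsilon,\ 144\beta\sigma/\epsilon^2\}$, which completes the proof. □

## 6 Conclusions

For $B=I$, $0\preceq A\preceq I$, a feasible initial point and a fixed penalty parameter $\sigma\ge1$, we have found the optimal worst-case iteration count of the SQP framework over all sequences of positive definite matrices. With the exact step size it is $\Theta(\sigma\epsilon^{-2})$, and the simplest choice in [17], the identity matrix, attains it. Within this framework, a better order requires an Armijo constant that tends to zero, and no choice goes below $\sqrt\sigma\,\epsilon^{-1}$.

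These are asymptotic worst-case statements with very small lower-bound constants. They do not exclude gains from variable matrices near a solution or on typical problems, and they do not cover rules that change $\sigma$ during the run. We have not optimized the exponent 12 in Theorem 4.3(2). We leave open whether valleys of length $\Omega(1/\epsilon)$, with no logarithmic loss, exist for matrices of polylogarithmic order.

## References

[1] C.P. Brás, A. Fischer, J.J. Júdice, K. Schönefeld and S. Seifert, A block active set algorithm with spectral choice line search for the symmetric eigenvalue complementarity problem, *Appl. Math. Comput.* 294 (2017) 36–48.

[2] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184 (2020) 71–120.

[3] C. Cartis, N.I.M. Gould and Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, *SIAM J. Optim.* 20 (2010) 2833–2852.

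[4] F.E. Curtis, M.J. O'Neill and D.P. Robinson, Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization, arXiv:2112.14799.

[5] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* 47 (1974) 324–353.

[6] M. Fukushima, J.J. Júdice, W. de Oliveira and V. Sessa, A sequential partial linearization algorithm for the symmetric eigenvalue complementarity problem, *Comput. Optim. Appl.* 77 (2020) 711–728.

[7] C. Gupta, S. Balakrishnan and A. Ramdas, Path length bounds for gradient descent and flow, arXiv:1908.01089.

[8] H. Hamaguchi, N. Marumo and A. Takeda, The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness, arXiv:2612.32206.

[9] F. Jarre, On Nesterov's smooth Chebyshev–Rosenbrock function, *Optim. Methods Softw.* 28 (2013) 478–484.

[10] J.J. Júdice, M. Raydan, S.S. Rosa and S.A. Santos, On the solution of the symmetric eigenvalue complementarity problem by the spectral projected gradient algorithm, *Numer. Algorithms* 47 (2008) 391–407.

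[11] N. Maratos, *Exact Penalty Function Algorithms for Finite Dimensional and Control Optimization Problems*, Ph.D. thesis, University of London, 1978.

[12] T.S. Motzkin and E.G. Straus, Maxima for graphs and a new proof of a theorem of Turán, *Canad. J. Math.* 17 (1965) 533–540.

[13] Y.-S. Niu, An accelerated DC programming approach with exact line search for the symmetric eigenvalue complementarity problem, arXiv:2301.09098.

[14] M. Queiroz, J.J. Júdice and C. Humes Jr., The symmetric eigenvalue complementarity problem, *Math. Comp.* 73 (2004) 1849–1863.

[15] A. Seeger, Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions, *Linear Algebra Appl.* 292 (1999) 1–14.

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[17] L. Zhu, Y. Lei and J. Xie, The sequential quadratic programming for symmetric Pareto eigenvalue complementarity problem, *Pac. J. Optim.* 19 (2023) 579–606.
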